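# A Square-Root Law for Unbiased Large-scale Aggregation at Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors compress noisy copies of a binary source at rate $R$, and an aggregator decompresses each message separately and takes a majority vote. If compression errors are independent across sensors, the error exponent per unit capacity is $O(\ln(1/p))$ at noise level $p$. We ask how large it can be at low noise when the codes are designed together. For fixed $R$ and arbitrary codes, the best exponent is asymptotic to $(1-2D(R))\ln(1/p)/(2R)$ as $p\to0$, where $D$ is the distortion-rate function. For $p\le1/4$ and unbiased systems, whose mean vote total is proportional to the source, the best exponent is $(p+R)^{-1/2}$ up to a factor $O(\ln(1/p))$. The logarithm is absent when the reproduced bits also have mean zero and $R\le p^2/25$. For unbiased votes with $k+1$ levels, $k\le p^{-1/2}$, the optimum over $R$ is $k/\sqrt p$ up to logarithms. The square-root upper bound rests on an inequality between the rate, distortion and noise sensitivity of an arbitrary code.

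PACS numbers: 89.70.-a, 02.50.Cw, 75.10.Nr

---

This letter concerns the price of a simple aggregator. A network of limited capacity can listen closely to a few sensors or coarsely to many. Murayama and Davis [1] studied this choice when each message is decompressed on its own and the reproductions are put to a majority vote. They found that many coarse reports are best at high noise, while nearly lossless reports are best at low noise.

The natural benchmark is joint decoding, as in the CEO problem [2, 3]. Put $\theta=1-2p$ and $s=\theta^2$. Evaluated at a weak binary symmetric test channel, the CEO formula gives an exponent of at least $s\ln2/(1-s)$ per bit, which is of order $1/p$. For majority vote, the Gaussian estimate of [1] was replaced in [4] by the large deviation rate

$$I_p(R)=-\frac1{2R}\ln\left[1-s(1-2D(R))^2\right].\tag{1}$$

This is $O(\ln(1/p))$ uniformly in $R$, and it stays bounded as $p\to0$ for each $R<1$. Both papers take the number of wrong votes to be binomial. That is an assumption about the codes, and it leaves open how much of the gap between $\ln(1/p)$ and $1/p$ is due to the aggregator.

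Here we keep the aggregator and optimize the codes. For unbiased systems the answer is $p^{-1/2}$, up to a logarithm. The idea that coordinated quantizers cancel one another's errors is due to earlier work, notably that of Suresh, Sun, Ro and Yu [5], whose lower bounds concern the mean square error for scalar data. Our main task is a converse for block codes of arbitrarily small rate. It is related to the theorem of Bourgain [6], refined by Kindler and O'Donnell [7], that a Boolean function with noise sensitivity well below the square root of the noise essentially depends on few variables. We obtain a square-root bound for a whole code, with no hypothesis on how its outputs depend on individual variables.

Let $X$ be uniform on $\{\pm1\}^M$. Sensor $a=1,\dots,L$ sees $Y(a)$, in which each bit is flipped independently with probability $p$. Throughout, $0<p\le1/4$. An encoder followed by its decompressor is a *code*: a map $F_a:\{\pm1\}^M\to\{\pm1\}^M$ with at most $2^N$ values, where $N/M\le R\le1$. Codes may differ between sensors. They may also be random, provided they are independent of one another and of the source and noise. The vote total and the bit error probability are

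$$S=\sum_{a=1}^LF_a(Y(a)),\qquad p_e=\frac1M\sum_{\mu=1}^M\Pr(X_\mu S_\mu\le0).$$

Ties count as errors. Everything below also holds with $L$ restricted to odd values, when majority vote has no ties. With capacity $\lambda=LR$, define

$$I^*_p(R)=\limsup_{L\to\infty}\ \sup\left(-\frac1\lambda\ln p_e\right),$$

where the supremum is over all block lengths and codes.

Write $\mathbb E_x$ for expectation given $X=x$. A system is *unbiased* if $\mathbb E_xS=mx$ for all $x$, with a constant $m>0$. The binomial model of [1, 4] has this property. We denote the best exponent of unbiased systems by $I^{\rm u}_p(R)$. A system is *balanced* if every reproduced bit has mean zero.

The function $D(R)\le1/2$ is defined by $R=1-H_2(D)$, with $H_2$ the binary entropy. The rate-distortion theorem [8] states that, for uniform $Y$ and codes of rate at most $R$,

$$\sup_{M,F}\frac{\mathbb E[Y\cdot F(Y)]}{M}=1-2D(R)\le\sqrt{2R\ln2}.\tag{2}$$

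Table I illustrates the effect of coordination. Its last column is attained as $R\to0$ by sensors that each send a single bit, as shown in (7) below.

| $p$ | lossless, $I_p(1)$ | Eq. (1) as $R\to0$ | coordinated, $R\to0$ |
|---|---|---|---|
| $10^{-2}$ | 1.61 | 0.67 | 1.70 |
| $10^{-3}$ | 2.76 | 0.69 | 5.57 |
| $10^{-4}$ | 3.91 | 0.69 | 17.67 |

TABLE I: Error exponents per unit capacity, evaluated from (1) and (7).

Our results are the following.

**Theorem 1.** *For every fixed $0<R\le1$,*

$$\lim_{p\to0}\frac{I^*_p(R)}{\ln(1/p)}=\frac{1-2D(R)}{2R}.$$

The right side is $1/2$ at $R=1$ and is strictly larger for $R<1$. Thus every lossy rate beats lossless aggregation once the noise is small enough.

**Theorem 2.** *For all $0<p\le1/4$ and $0<R\le1$,*

$$\frac1{100\sqrt{p+R}}\le I^{\rm u}_p(R)\le\frac{1000\ln(1/p)}{\sqrt{p+R}}.$$

*For $R\ge p$ the same bounds hold for $I^*_p(R)$. For $R\le p^2/25$, the best exponent of unbiased balanced systems is of order exactly $p^{-1/2}$: it lies between $1/(100\sqrt{p+R})$ and $640/\sqrt p$.*

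We can also let the decompressor output graded votes in $\{-k,-k+2,\dots,k\}$, keeping all other definitions. Majority vote is the case $k=1$. Let $I^{{\rm u},k}_p(R)$ be the best unbiased exponent.

**Theorem 3.** *For $p\le1/4$ and integers $1\le k\le p^{-1/2}$,*

$$\frac{k}{400\lceil\log_2(k+1)\rceil\sqrt p}\le\sup_R I^{{\rm u},k}_p(R)\le\frac{640\,k\ln(1/p)}{\sqrt p}.$$

We now present the analysis, for general $k$ where possible. An overbar denotes the uniform average over source words $x$ and positions $\mu$, and $\odot$ is the coordinatewise product.

First we construct the systems. Fix a deterministic code $F$ and let $\pi$ be the cyclic shift. Its $M2^M$ gauge copies are

$$y\mapsto\xi\odot\pi^{-j}F\big(\pi^j(\xi\odot y)\big),\qquad \xi\in\{\pm1\}^M,\quad 0\le j<M.$$

Assign each copy to $\lfloor L/(M2^M)\rfloor$ sensors, and give the remaining sensors independent uniform copies. With $\delta=\mathbb E[Y\cdot F(Y)]/M>0$, we have $\mathbb E_xS=L\theta\delta x$, so the system is unbiased.

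For each $(x,\mu)$, a complete set of copies sees every pair of source word and position exactly once. Hence, for $t\ge0$,

$$\ln\mathbb E_xe^{-tx_\mu S_\mu}=L\,\overline{\ln\mathbb E_xe^{-tx_\mu F_\mu(Y)}}+O(1).$$

Markov's inequality then gives

$$I^{{\rm u},k}_p(R)\ge-\frac1R\,\overline{\ln\mathbb E_xe^{-tx_\mu F_\mu(Y)}}.\tag{3}$$

Choosing all copies independently would put the average inside the logarithm, which is the binomial model when $k=1$. The gain is thus the difference between a quenched and an annealed average.

For Theorem 1, take $k=1$ and $e^{2t}=1/p$. Since $Y\ne x$ with probability at most $Mp$,

$$\mathbb E_xe^{-tx_\mu F_\mu(Y)}\le(1+M)\,e^{-tx_\mu F_\mu(x)}.$$

Therefore

$$I^{\rm u}_p(R)\ge\frac1R\left[\frac\delta2\ln\frac1p-\ln(1+M)\right].\tag{4}$$

Letting $p\to0$ and then optimizing $F$ by (2) proves the lower bound in Theorem 1.

For the other lower bounds, put $v=\overline{\operatorname{Var}_xF_\mu(Y)}$. An exponential tilt of size at most $t$ multiplies the probabilities of a vote, and hence its variance, by at most $e^{2kt}$. Taylor's formula in (3) yields

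$$I^{{\rm u},k}_p(R)\ge\frac1R\left[t\theta\delta-\tfrac12e^{2kt}t^2v\right].\tag{5}$$

Let $M=n$ be the least odd integer with $n\ge1/R$, so that $n\le3/R$. Let every coordinate of $F(y)$ equal $\operatorname{sgn}\sum_\nu y_\nu$. This code sends one bit, and its copies are balanced. For odd $n$, the majority function has influences at least $\sqrt{2/(\pi n)}$ and noise stability at least $(2/\pi)\arcsin s$ at correlation $s$ [9, Ch. 2 and Theorem 5.18]. In our notation,

$$\delta\ge\sqrt{\frac2{\pi n}},\qquad v\le\frac2\pi\arccos s\le2\sqrt p.\tag{6}$$

With $t=\frac1{10}\sqrt{R/(p+R)}$, the right side of (5) is at least $(0.023-0.013)/\sqrt{p+R}$. This proves the lower bounds in Theorem 2. Optimizing $t$ as $n\to\infty$ instead gives

$$\liminf_{R\to0}I^{\rm u}_p(R)\ge\frac{s}{2\arccos s}.\tag{7}$$

For Theorem 3, use $F_\mu(y)=Q(n^{-1/2}\sum_\nu y_\nu)$, where

$$Q(g)=\sum_{i=1}^k\operatorname{sgn}(g-g_i),\qquad g_i=\frac{2i-1-k}{k},$$

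and $\operatorname{sgn}0=1$. Here $N=\lceil\log_2(k+1)\rceil$ and $R=N/n$. Let $G,G'$ be standard Gaussians with correlation $s$, and let $W$ count the thresholds between them. By the central limit theorem,

$$\sqrt n\,\delta\to\mathbb E[GQ(G)]\ge2k/\sqrt{2\pi e},\qquad v\to2\,\mathbb EW^2.$$

Write $(G,G')=\rho(\cos\varphi,\cos(\varphi-\arccos s))$ with $\varphi$ uniform. Given $\rho$, the event $G>g_i$ is an arc of angles, so each threshold separates $G$ and $G'$ with probability at most $\arccos(s)/\pi\le\sqrt p$. The spacing of the thresholds also gives $W(W-1)\le k^2(G-G')^2/2$. Thus

$$2\,\mathbb EW^2\le2k\sqrt p+8k^2p\le10k\sqrt p.$$

Take $t$ proportional to $n^{-1/2}$ in (5) and optimize. The limit is at least $s(2k^2/\pi e)/(20Nk\sqrt p)\ge k/(400N\sqrt p)$, as claimed.

Next we turn to the upper bounds. The first step translates a small error probability into information on moments. Fix $(x,\mu)$ and let $V_a$ be the vote of sensor $a$ at position $\mu$. Given $X=x$ these votes are independent. Let $V_a'$ be a conditionally independent copy of $V_a$, and set

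$$m(x,\mu)=x_\mu\mathbb E_xS_\mu,\qquad u(x,\mu)=\sum_a\mathbb E_x|V_a-V_a'|,\qquad T=\ln\frac{1-p}p.$$

The ratio $\chi=\overline{m^2}/\bar m^2$ measures bias. It equals $1$ for unbiased systems.

**Lemma 1.** *Fix $p,R,k$ and $0<J<I$. Along any sequence of systems with $L\to\infty$ and $p_e\le e^{-I\lambda}$,*

$$J\lambda\le\frac T2\bar m+o(1),\tag{8}$$

$$\bar u\le8\bar m+\frac{2\chi\bar m^2}{J\lambda}+o(1).\tag{9}$$

*Proof.* Let $x^\pm$ be $x$ with its $\mu$th bit set to $\pm1$. Call $(x,\mu)$ good if the conditional error probability at position $\mu$ is at most $e^{-(I+J)\lambda/2}$ for both $x^+$ and $x^-$. The fraction of bad pairs is at most $2e^{-(I-J)\lambda/2}$. Since $|m|\le kL$ and $u\le2kL$, they contribute $o(1)$ to the averages.

Fix a good pair and write $m_\pm=m(x^\pm,\mu)$. An integer variable in $[-kL,kL]$ with nonpositive mean is nonpositive with probability at least $1/(kL+1)$. Hence $m_\pm>0$ for large $L$.

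Let $\phi_\pm(t)$ be the mean of $S_\mu$ under the law given $x^\pm$, tilted by $e^{-tS_\mu}$. Both functions are continuous and nonincreasing. The laws $P_\pm$ of a single vote satisfy $e^{-T}\le P_-/P_+\le e^T$ on their common support. Possible votes differ by at least $2$, so $e^{Tz}P_-(z)/P_+(z)$ is nondecreasing in $z$. This monotone likelihood ratio implies

$$\phi_+(t+T)\le\phi_-(t)\qquad\text{for all real }t.$$

As $\phi_+(0)>0>\phi_-(0)$, there are $t_\pm>0$ with

$$\phi_+(t_+)=\phi_-(-t_-)=0,\qquad t_++t_-\le T.$$

Put $C_\pm=-\ln\mathbb E_{x^\pm}e^{\mp t_\pm S_\mu}$. Under the corresponding tilted law, the margin $\pm S_\mu$ has mean zero. By the preceding probability bound and Hoeffding's inequality, it lies in $[-L^{2/3},0]$ with probability at least $1/(2kL+2)$ for large $L$. Undoing the tilt, the conditional error probability is at least $e^{-C_\pm-TL^{2/3}}/(2kL+2)$. Consequently $C_\pm\ge J\lambda$ for large $L$.

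Jensen's inequality gives $C_\pm\le t_\pm m_\pm$. Therefore

$$J\lambda\le\sqrt{t_+t_-m_+m_-}\le\frac T2\cdot\frac{m_++m_-}2,$$

and averaging proves (8).

For (9) we use that any vote $V$, or its negative, satisfies

$$\ln\mathbb Ee^{-t(V-\mathbb EV)}\ge\frac{t^2}{4(1+t)}\,\mathbb E|V-V'|,\qquad t\ge0.\tag{10}$$

To see this, first take a $\pm1$ variable of variance $\sigma^2$. Its variance under a tilt $r\geq 0$ is at least $e^{-2r}\sigma^2$. Integrating twice bounds the left side of (10) below by

$$\frac{\sigma^2(e^{-2t}-1+2t)}4\ge\frac{\sigma^2t^2}{2(1+t)}.$$

For a general nonconstant $V$, replace it by its conditional mean given the indicator of $V>\mathbb EV$. This can only decrease the left side. The result is a shifted $\pm1$ variable, of variance $\sigma^2$ say, scaled by some $g\ge1$, and $g\sigma^2=\mathbb E|V-\mathbb EV|\ge\frac12\mathbb E|V-V'|$. Since $g/(1+gt)\ge1/(1+t)$, inequality (10) follows.

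At each good pair we now have some $t>0$ with

$$J\lambda\le tm-\frac{t^2u}{4(1+t)}.$$

If $t\ge1$, this forces $u\le8m$. If $t\le1$, it gives $J\lambda\le tm-t^2u/8\le2m^2/u$. In either case $u\le8m+2m^2/(J\lambda)$, and averaging proves (9). ∎

Since $\mathbb E[X\mid Y]=\theta Y$, we have

$$\bar m=\frac\theta M\sum_a\mathbb E[Y\cdot F_a(Y)].\tag{11}$$

For $k=1$, equations (2), (8) and (11) show that arbitrary systems obey

$$I^*_p(R)\le\frac{T(1-2D(R))}{2R}\le\frac{\ln(1/p)}{\sqrt R}.\tag{12}$$

Together with (4), this completes Theorem 1. It also proves the upper bound in Theorem 2 for $R\ge p$.

Bound (12) diverges as $R\to0$. To stop this growth we must show that a good code of small rate cannot be too stable under noise.

**Lemma 2.** *Let $F:\{\pm1\}^M\to\{\pm1\}^M$ take at most $2^N$ values. Let $Y$ be uniform, and obtain $Y'$ by flipping each bit independently with probability $0<q\le1/2$. Put*

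$$d=\mathbb E[Y\cdot F(Y)],\qquad U=\mathbb E\|F(Y)-F(Y')\|_1.$$

*Then, for $0<\beta\le1/2$,*

$$\beta d\le2\beta^2U+\frac{8N}{\sqrt q}.\tag{13}$$

In particular, for $N>0$, either $d\le32N/\sqrt q$ or $U\ge\sqrt q\,d^2/(64N)$. This follows by taking $\beta=16N/(d\sqrt q)$.

*Proof.* We use an interpolation of the kind familiar from spin glasses [10]. The idea is to reverse a random field in two ways: all at once, by exchanging $Y$ and $Y'$, and gradually, site by site.

Let $\mathcal C$ be the range of $F$, and put

$$H=N\ln2,\qquad\kappa=2q\sinh^2\beta,\qquad\Psi(h)=\ln\sum_{z\in\mathcal C}e^{z\cdot h}.$$

Let $\zeta\in\{0,1\}^M$ mark the flipped bits, so that $Y\odot\zeta=(Y-Y')/2$. Let $\epsilon_\mu$ be further independent signs of mean $r\in[-1,1]$. Define

$$\eta=Y\odot\zeta\odot\epsilon,\qquad h=\kappa F(Y)+\beta\eta,\qquad\Phi(r)=\mathbb E\Psi(h).$$

Exchanging $Y$ and $Y'$ shows that $\Phi(-1)=\mathbb E\Psi(\kappa F(Y')+\beta(Y-Y')/2)$. Since $\Psi$ is $1$-Lipschitz in the $\ell_1$ norm,

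$$\Phi(1)-\Phi(-1)\le\kappa U.\tag{14}$$

We next compute $\Phi'$. Let $h^\mu$ be $h$ with $\zeta_\mu$ set to zero, let $e_\mu$ be the unit vector, and put $\tau=\tanh\beta$. Then

$$\begin{aligned}\Phi'(r)&=\frac q2\sum_\mu\mathbb E\left[\Psi(h^\mu+\beta Y_\mu e_\mu)-\Psi(h^\mu-\beta Y_\mu e_\mu)\right]\\&=q\sum_\mu\mathbb E\left[Y_\mu\operatorname{artanh}\big(\tau\,\partial_\mu\Psi(h^\mu)\big)\right]\\&=\frac q{1-q}\sum_\mu\mathbb E\left[\tilde Y_\mu\operatorname{artanh}\big(\tau\,\partial_\mu\Psi(h)\big)\right],\end{aligned}$$

where $\tilde Y_\mu=Y_\mu(1-\zeta_\mu)$. The last step holds because $\zeta_\mu$ is independent of $(Y,h^\mu)$, and $h=h^\mu$ when $\zeta_\mu=0$.

Given all these variables, draw independent replicas $Z^1,Z^2,\dots$ from $\mathcal C$ with probabilities $e^{z\cdot h-\Psi(h)}$. Their mean is $\nabla\Psi(h)$, so

$$\Phi'(r)=\frac q{1-q}\sum_{j\ \rm odd}\frac{\tau^j}j\,\mathbb E\left[\tilde Y\cdot(Z^1\odot\dots\odot Z^j)\right].\tag{15}$$

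We shall twice use a standard maximal inequality. Suppose a random vector $\omega$ satisfies $\mathbb Ee^{b\cdot\omega}\le e^{f(b)}$ for every $b$ in a fixed finite set $\mathcal B$. Then every $\mathcal B$-valued random vector $B$, however it depends on $\omega$, satisfies

$$\mathbb E[B\cdot\omega-f(B)]\le\mathbb E\ln\sum_{b\in\mathcal B}e^{b\cdot\omega-f(b)}\le\ln|\mathcal B|.\tag{16}$$

Let $\Delta$ be the expected Hamming distance between $Z^1$ and $F(Y)$. The replica distribution has entropy at most $H$, and $\Psi(h)\ge F(Y)\cdot h$. It follows that $\mathbb E[(F(Y)-Z^1)\cdot h]\le H$, that is,

$$2\kappa\Delta\le H+\beta\,\mathbb E[(Z^1-F(Y))\cdot\eta].$$

For every $r$, the coordinates of $\eta$ are independent, and each equals $+1$ or $-1$ with probability $q/2$ apiece. For fixed codewords $z,z'$ at distance $\ell$,

$$\mathbb Ee^{\beta(z-z')\cdot\eta}=(1-q+q\cosh2\beta)^\ell\le e^{\kappa\ell}.$$

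There are at most $e^{2H}$ such pairs. By (16), $2\kappa\Delta\le3H+\kappa\Delta$, so

$$\Delta\le3H/\kappa.\tag{17}$$

For odd $j$, put $B_j=F(Y)-Z^1\odot\dots\odot Z^j$. This vector takes at most $e^{2jH}$ values. It can be nonzero only where some replica differs from $F(Y)$, so $\mathbb E\|B_j\|_2^2\le4j\Delta$. Also $\mathbb Ee^{b\cdot\tilde Y}\le e^{\|b\|_2^2/2}$ for all $b$. Applying (16) to $\gamma B_j$ and optimizing $\gamma>0$ gives

$$\mathbb E[B_j\cdot\tilde Y]\le4j\sqrt{H\Delta}.$$

Insert this in (15), using $\mathbb E[\tilde Y\cdot F(Y)]=(1-q)d$ and

$$\sum_{j\ \rm odd}\frac{\tau^j}j=\beta,\qquad\sum_{j\ \rm odd}\tau^j=\sinh\beta\cosh\beta.$$

With (17), we obtain

$$\Phi'(r)\ge q\left[\beta d-\frac{2\sqrt6\,H\cosh\beta}{(1-q)\sqrt q}\right].$$

Integrating over $[-1,1]$ and comparing with (14),

$$\beta d\le U\sinh^2\beta+\frac{2\sqrt6\,H\cosh\beta}{(1-q)\sqrt q}.$$

For $\beta,q\le1/2$ this implies (13). ∎

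Now we combine the two lemmas. Two observations of the same source form a pair $(Y,Y')$ with $q=2p(1-p)\ge p$. A graded vote is the sum of $k$ binary threshold votes. Each of these defines a code with at most $2^N$ values, and both $d$ and $U$ add over the $k$ thresholds.

For a random binary code $F$, Jensen's inequality gives

$$\mathbb E_x|F_\mu(Y)-F_\mu(Y')|=\mathbb E_F\left[1-\mathbb E_x[F_\mu(Y)\mid F]^2\right]\le1-\big(\mathbb E_xF_\mu(Y)\big)^2.$$

The right side is the corresponding term of $u(x,\mu)$, in which the code is redrawn for the second vote. We may therefore sum (13) over thresholds and sensors. By (11), whenever $\bar m\ge0$,

$$\beta\bar m\le2\beta^2\bar u+\frac{8k\lambda}{\sqrt p}.$$

In the setting of Lemma 1, substitute (9) and choose $\beta=\frac1{40}\min\{1,J\lambda/(\chi\bar m)\}$. The term $2\beta^2\bar u$ is then at most $\beta\bar m/2+o(1)$. Hence

$$\min\left\{\bar m,\frac{J\lambda}\chi\right\}\le\frac{640\,k\lambda}{\sqrt p}+o(1).\tag{18}$$

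By (8), any sequence of systems with $\chi\le\chi_0$ thus has exponent at most

$$\frac{640\,k\max\{\chi_0,T/2\}}{\sqrt p}.\tag{19}$$

Taking $\chi_0=1$ proves the upper bound in Theorem 3, and that in Theorem 2 for $R\le p$.

Finally, let the system be unbiased and balanced, with $k=1$ and $R\le p^2/25$. The noise contracts the $L^2$ norm of a mean-zero function by at least the factor $\theta$, so $\bar u\ge(1-s)L\ge3pL$. On the other hand, (2) and (11) give $\bar m\le pL/4$. Thus $\bar u\ge12\bar m$, and (9) forces $J\lambda\le\bar m$ for large $L$. The minimum in (18) is then $J\lambda$, which gives the bound $640/\sqrt p$ and completes Theorem 2.

These results change the low-noise side of the picture in [1, 4]. With coordinated codes it pays to add sensors and lower the rate. For unbiased systems the gain continues until $R$ is comparable with $p$, up to logarithms, and then saturates at the square root of the exponent available through joint decoding. Theorem 3 locates this loss in the hard decision made by each decompressor. Grading the votes into about $p^{-1/2}$ levels recovers the order $1/p$, up to a logarithm, while each message is still decompressed separately.

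Two points remain open. We have not removed the logarithm in Theorem 2 outside the balanced small-rate case. Also, for $R\ll p$ our square-root bound does not cover arbitrary biased systems, although by (19) it holds whenever $\chi\le\ln(1/p)$.

---

[1] T. Murayama and P. Davis, Universal behavior in large-scale aggregation of independent noisy observations, EPL **87**, 48003 (2009); arXiv:0812.2726.

[2] T. Berger, Z. Zhang, and H. Viswanathan, The CEO problem, IEEE Trans. Inf. Theory **42**, 887 (1996).

[3] D. Seo, S. H. Lim, and Y. Kim, A context-aware CEO problem, arXiv:2310.02537.

[4] T. Murayama and P. Davis, A large deviations result for aggregation of independent noisy observations, arXiv:1102.2946.

[5] A. T. Suresh, Z. Sun, J. H. Ro, and F. Yu, Correlated quantization for distributed mean estimation and optimization, arXiv:2203.04925.

[6] J. Bourgain, On the distribution of the Fourier spectrum of Boolean functions, Israel J. Math. **131**, 269 (2002).

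[7] G. Kindler and R. O'Donnell, Gaussian noise sensitivity and Fourier tails, in *Proc. 27th IEEE Conference on Computational Complexity* (2012).

[8] T. M. Cover and J. A. Thomas, *Elements of Information Theory* (Wiley, 1991).

[9] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[10] F. Guerra and F. L. Toninelli, Commun. Math. Phys. **230**, 71 (2002); S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003).
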